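\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\MPv}{\mathrm{MP}^{\vee}}

\begin{document}
\title[Nash equilibrium by parity and bisection]{A short proof by parity and bisection of the existence of Nash equilibrium in a finite game with sequentially locally non-constant payoff functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By one parity count on the integer lattice, followed by bisection, we prove Tanaka's theorem that a finite strategic game with sequentially locally non-constant payoff functions has a Nash equilibrium. The hypothesis compares two sequences within a piece of a finite cover. If the piece may vary along the sequences, our proof lies within Bishop's constructive mathematics. If the piece is fixed, we also use the disjunctive Markov principle, which is strictly weaker than the principle LLPO implicit in the original proof, and we show that some additional principle is then unavoidable.
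\end{abstract}

\maketitle

\section{Introduction}

Nash's existence theorem \cite{nash} has no proof in Bishop's constructive mathematics (BISH). Even for zero-sum games it implies the lesser limited principle of omniscience (LLPO), which says that $a\leq b$ or $b\leq a$ for all real numbers $a,b$; see \cite{bridges}. Tanaka \cite{ta} proposed a condition, \emph{sequential local non-constancy} of the payoff functions, under which an exact equilibrium is to be constructed. His proof establishes Sperner's lemma for a perturbed partition by induction on the dimension, carries Nash's map to a simplex by a homeomorphism, derives approximate and then exact fixed points, and finally shows that these are equilibria\footnote{Related fixed point arguments appear in \cite{ta1,ta2}. The recent combinatorial treatment of the classical theorem in \cite{ll} also passes through Brouwer's theorem, a reduction of the strategy space to a simplex, and Nash's map.}.

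We give a direct proof which needs none of these steps. Lattice points are labeled with approximate best responses. A count modulo 2 then tells us, each time we cut a box of strategy profiles in two, which part to keep. The boxes shrink to an equilibrium. Only one of the three clauses of Tanaka's hypothesis is used.

The parity count also closes a gap. Step (3) of the proof of Theorem 1 in \cite{ta} infers that a function with infimum $0$ on a finite union has infimum $0$ on one of the pieces. As a general inference this is LLPO. What is needed in its place depends on how the hypothesis is read. It concerns two sequences lying in the same piece of a cover. If the piece may vary along the sequences, we need nothing beyond BISH. If the piece is fixed, which is the more natural reading, we use the disjunctive Markov principle $\MPv$, a strictly weaker principle than LLPO. For this reading, then, we do not give a proof in BISH alone; we show that there is none.

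Several ideas are borrowed. The triangulation is that of Freudenthal and Kuhn, and the boundary labels and the counting of doors follow Scarf \cite{scarf} and Kuhn \cite{kuhn}. Eaves \cite{eaves} introduced the use of a single infinite triangulation for all mesh sizes, and simplicial methods for games are developed in \cite{lt}. The selection of nested regions of non-zero index is known in computable analysis; see \cite{blmp}. Cutting only where the function stays away from zero is the usual device for the constructive intermediate value theorem \cite{br}. Step (2) of our proof adapts an argument of Berger, Bridges and Schuster \cite{berg}, as does \cite{ta}.

Section 2 contains the parity lemma. Section 3 contains the theorem and an example, which together with the Appendix gives the unprovability result. We work in BISH, with dependent choice, as presented in \cite{br,bv}. We use freely that a uniformly continuous real function on an inhabited totally bounded set has an infimum.

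\section{A parity lemma}

Let $d\geq 2$ and $O=\{1,2,3,\dots\}^d$, and let $e_1,\dots,e_d$ be the unit vectors. Suppose that each $v\in O$ has a label in $\{1,\dots,d\}$, subject to one rule.
\begin{quote}
(L) If some coordinate of $v$ equals $1$, the label of $v$ is the least $s$ with $v_s=1$.
\end{quote}
A \emph{room} is a set of $d+1$ points $v^0,\dots,v^d$ of $\mathbb{Z}^d$ whose successive differences are $e_1,\dots,e_d$ in some order. A \emph{door} is a $d$-element subset of a room which lies in $O$ and carries all $d$ labels.

\begin{lem}\label{parity}
Every door lies in exactly two rooms. One room contains exactly one door, and every other room contains either no door or two.
\end{lem}

\begin{proof}
List the points of a door in increasing order, $w^1,\dots,w^d$. If one of the steps is $e_s+e_t$, the door is completed to a room by either of the two intermediate points. Otherwise all steps are unit vectors, one vector $e_s$ is unused, and the door is completed by $w^d+e_s$ or by $w^1-e_s$. This proves the first claim.

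If the added point lies in $O$, it repeats exactly one label, and the room has two doors. If not, the room has one door, the added point is $w^1-e_s$, and $w^k_s=1$ for all $k$. By (L) the labels of $w^1,\dots,w^d$ are then non-decreasing and at most $s$. So $s=d$, and $w^k$ has label $k$. From $w^1_k\leq w^k_k=1$ we get $w^1=(1,\dots,1)$. The point $w^k$ is $k-1$ steps from $w^1$, and its first $k-1$ coordinates exceed $1$. Hence $w^k=w^1+e_1+\dots+e_{k-1}$. Conversely, these points do form a door, and $w^1-e_d\notin O$.
\end{proof}

For a decidable set $A$ of doors, let $\partial A$ be the set of rooms which contain exactly one door of $A$. Lemma \ref{parity} has three immediate consequences.
\begin{enumerate}
\item[(a)] If $A$ is the set of all doors, then $\partial A$ consists of one room.
\item[(b)] If $A$ and $A'$ are disjoint, then $\partial(A\cup A')$ is the symmetric difference of $\partial A$ and $\partial A'$.
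\item[(c)] If $A$ is finite, then $\partial A$ has an even number of elements.
\end{enumerate}

\section{Nash equilibrium in a strategic game}

Consider a finite game with real payoffs. Number the pure strategies of all players together as $1,\dots,d$, and let $S_i$ be the set of those belonging to player $i$. The set of \emph{profiles} is
\[P=\Big\{p\in[0,1]^d:\ \sum_{s\in S_i}p_s=1\text{ for every }i\Big\},\]
with the maximum norm $|\cdot|$. For $s\in S_i$ let $u_s(p)$ be the payoff to player $i$ from playing $s$ while the others follow $p$. It is a polynomial in $p$. The expected payoff of player $i$ is $\pi_i(p)=\sum_{s\in S_i}p_su_s(p)$. Put
\[r(p)=\max_i\ \max_{t\in S_i}\ \max\big(u_t(p)-\pi_i(p),\,0\big).\]
This function is uniformly continuous, and $p$ is a Nash equilibrium exactly when $r(p)=0$.

Let $Q\subset P$ be the union of inhabited totally bounded sets $H_1,\dots,H_m$. We call this cover \emph{separating} if $|p^k-q^k|\to0$ for all sequences $(p^k)$, $(q^k)$ such that $r(p^k)\to0$, $r(q^k)\to0$, and $p^k$ and $q^k$ lie in the same piece $H_j$. The wording in \cite{ta} is that the sequences are ``in each'' piece, and we treat both ways of understanding it:
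\begin{enumerate}
\item[(V)] the index $j$ may vary with $k$;
\item[(F)] the index $j$ is the same for all $k$.
\end{enumerate}
Classically they are equivalent, by passage to subsequences. Definition 4 of \cite{ta} now reads as follows.

\begin{defn}\label{sln}
The payoff functions are \emph{sequentially locally non-constant} if
\begin{enumerate}
\item $r>0$ at the boundary points of $P$ selected to correspond to the vertices of a simplex homeomorphic to $P$;
\item each face of $P$ on which some players use pure strategies has separating covers by pieces of arbitrarily small diameter;
\item $P$ has separating covers by pieces of arbitrarily small diameter.
\end{enumerate}
\end{defn}

We shall use only one separating cover of $P$, with no bound on the diameters.

First we label the lattice. For $v\in O$ let $|v|_i=\sum_{s\in S_i}v_s$, and define the profile $\bar v$ by $\bar v_s=v_s/|v|_i$ for $s\in S_i$. The points not covered by (L) are labeled by approximate best responses.
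\begin{quote}
(R) If all coordinates of $v$ exceed $1$, take a player $i$ for whom $|v|_i$ is least, and label $v$ with some $s\in S_i$ such that $u_t(\bar v)-u_s(\bar v)\leq 1/|v|_i$ for all $t\in S_i$.
\end{quote}
Such an $s$ is found from rational approximations to the numbers $u_t(\bar v)$. The \emph{position} $p(D)$ of a door $D$ is the rational profile $\bar v$, where $v$ is the least point of $D$.

\begin{lem}\label{approx}
For each $\varepsilon>0$ there is a finite set of doors outside which every door $D$ satisfies $r(p(D))<\varepsilon$, and $|p(D)-p(D')|<\varepsilon$ for all doors $D'$ sharing a room with $D$.
\end{lem}

\begin{proof}
Let $h=v_a$ be the largest coordinate of the least point $v$ of $D$. Only finitely many doors have $h$ below a given bound, so it suffices to bound both quantities by a constant multiple of $\theta=1/(h-d)$ when $h>d$.

The point $w\in D$ with label $a$ has $w_a\geq h>1$, so it was labeled by (R). The owner of $a$ therefore has the least total at $w$, and $|w|_i\geq h$ for \emph{every} $i$. Points of a room differ by at most $1$ in each coordinate. Hence any $y,y'\in O$ in a room containing $D$ satisfy $|y|_i\geq h-d$ for all $i$, and $|\bar y-\bar y'|\leq(d+1)\theta$. This bounds $|p(D)-p(D')|$.

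Let $s,t\in S_i$, and let $y\in D$ have label $s$. Either $\bar y_s\leq\theta$, by (L), or $u_t(\bar y)-u_s(\bar y)\leq\theta$, by (R). So the polynomial $p_s(u_t(p)-u_s(p))$ is at most $C\theta$ at $\bar y$. Being Lipschitz on $P$, it is at most $C'\theta$ at $p(D)$. Here $C$ and $C'$ are positive constants depending only on the game. Summing over $s\in S_i$ gives $u_t-\pi_i\leq dC'\theta$ at $p(D)$.
\end{proof}

A statement is \emph{simply existential} if it is equivalent to $\exists k\,(\lambda_k=1)$ for some binary sequence $(\lambda_k)$. The \emph{disjunctive Markov principle} (see \cite{diener,hendtlass}) says that for such statements
\[\neg\neg(E\vee E')\ \Longrightarrow\ \neg\neg E\vee\neg\neg E'.\tag{$\MPv$}\]
It extends by induction to finite disjunctions. It follows from LLPO: write $E$ and $E'$ as $a>0$ and $b>0$, and compare $a$ with $b$. It also follows from Markov's principle, so it holds in recursive constructive mathematics, where LLPO is false \cite{br}.

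\begin{thm}\label{main}
A finite strategic game has a Nash equilibrium if $P$ has a separating cover, and in particular if its payoff functions are sequentially locally non-constant. This holds in {\rm BISH} under reading {\rm (V)}, and in ${\rm BISH}+\MPv$ under reading {\rm (F)}.
\end{thm}

\begin{proof}
Let $H_1,\dots,H_m$ be a separating cover of $P$.
\begin{enumerate}
\item \emph{Essential boxes.} A \emph{cut} is a hyperplane $p_s=c$ with $c$ rational. It is \emph{clear} if
\[\beta(s,c)=\inf_{p\in P}\max\big(r(p),|p_s-c|\big)>0.\]
A box $B=\prod_s[a_s,b_s)$ with rational $a_s<b_s$ is \emph{clear} if its $2d$ bounding cuts are clear. Let $A(B)$ be the set of doors with position in $B$.

If $B$ is clear, then $\partial A(B)$ is finite. Indeed, with at most one exception, a room of $\partial A(B)$ has a door $D$ positioned in $B$ and a door $D'$ positioned outside. Then $|p_s(D)-c|\leq|p(D)-p(D')|$ for some bounding cut. So $D$ belongs to the finite set of Lemma \ref{approx}, where $\varepsilon$ is the minimum of $\beta$ over the bounding cuts.

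Call $B$ \emph{essential} if it is clear and $\partial A(B)$ has an odd number of elements. By (a) the box $B_0=[-1,2)^d$ is essential. Also $\inf_P r=0$, since a positive infimum would leave only finitely many doors by Lemma \ref{approx}, contrary to (a) and (c).

\item \emph{Use of the hypothesis.} For $\delta>0$ put
\[\tau_j=\inf_{p,q\in H_j}\max\big(r(p),\,r(q),\,\delta-|p-q|\big),\qquad \tau(\delta)=\min_j\tau_j .\]
We claim that $\tau(\delta)>0$ under (V), and $\neg\neg(\tau(\delta)>0)$ under (F).

Under (F), $\tau_j=0$ would give two sequences in $H_j$ violating the hypothesis. So $\neg\neg(\tau_j>0)$ for each $j$, and double negation commutes with finite conjunction.

Under (V), decide for each $k$ that $\tau(\delta)<1/k$ or that $\tau(\delta)>0$. In the first case choose $p^k,q^k$ in a common piece with the above maximum less than $1/k$. In the second choose $p^k=q^k$ with $r(p^k)<1/k$. The hypothesis gives a $k$ with $|p^k-q^k|+1/k<\delta$. For this $k$ the second case occurred.

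\item \emph{Bisection.} Given a box $B$, take its first longest side $[a_s,b_s)$, and divide the middle third of that side into $m$ equal parts, of length $2\delta$ say, by points $c_0<\dots<c_m$. Each cut $p_s=c_k$ splits $B$ into two boxes. Call these $2(m+1)$ boxes the \emph{children} of $B$. We show that
\begin{equation}\label{child}
B\text{ essential and }\tau(\delta)>0\ \Longrightarrow\ \text{some child of $B$ is essential}.
\end{equation}
For each $k$, either $\beta(s,c_k)>0$ or $\beta(s,c_k)<\min(\tau(\delta),\delta/2)$. If the latter held for every $k$, we would have $m+1$ profiles with $r<\tau(\delta)$ at mutual distances greater than $\delta$. Two of them would lie in one piece, contradicting the definition of $\tau(\delta)$. So one of the cuts is clear. The two children it produces are clear, and by (b) one of them is essential.

\item \emph{Iteration.} Under (V), step (2) and (\ref{child}) give essential boxes $B_0,B_1,\dots$, each a child of the one before.

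Under (F), they show that if $B$ is not not essential, then it is not not true that some child of $B$ is essential. Being essential is simply existential: clearness is the positivity of a real number, and from a witness of it the parity can be computed. So $\MPv$ selects a child which is not not essential.

In both cases we obtain successive children $B_0\supset B_1\supset\cdots$, each of which is not not essential.

\item \emph{The limit.} Each step removes at least a third of a longest side, so the boxes shrink to a point $z\in\mathbb{R}^d$. Let
\[\gamma=\inf_{p\in P}\max\big(r(p),|p-z|\big).\]
Suppose $\gamma>0$, and take $B_k$ of diameter less than $\gamma$. Then $r\geq\gamma$ on $P\cap B_k$, so $A(B_k)$ is finite by Lemma \ref{approx}. By (c), $B_k$ is not essential, a contradiction. Hence $\gamma=0$. Since $P$ is closed and $r$ is continuous, $z\in P$ and $r(z)=0$.\qedhere
\end{enumerate}
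\end{proof}

The following example shows why reading (F) requires an additional principle. It plays no part in the proof above.

\begin{table}[htpb]
\begin{center}
\begin{tabular}{cc|c|c|}
 &\multicolumn{1}{c}{}&\multicolumn{2}{c}{Player 2}\\
 & &$X$&$Y$\\ \cline{2-4}
Player 1&$X$&$x,\ 1$&$x,\ 0$\\ \cline{2-4}
 &$Y$&$0,\ 1$&$0,\ 0$\\ \cline{2-4}
\end{tabular}
\vspace{.3cm}
\caption{A game with a real parameter $x$}\label{game}
\end{center}
\end{table}

\begin{prop}\label{lower}
Suppose that every $2\times2$ game satisfying all three clauses of Definition \ref{sln} under reading {\rm (F)} has a Nash equilibrium. Then for every real number $x$
\begin{equation}\label{sign}
(x\geq0\Rightarrow x>0)\wedge(x\leq0\Rightarrow x<0)\ \Longrightarrow\ x>0\vee x<0.
\end{equation}
\end{prop}

\begin{proof}
Let $x$ satisfy the premise of (\ref{sign}). In the game of Table \ref{game}, let $p_X$ and $q_X$ be the probabilities with which Players 1 and 2 choose $X$. Then $P$ is the unit square, and
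\[r=\max\big(x(1-p_X),\ -xp_X,\ 1-q_X\big).\]
For clause (1), select the three boundary points away from the edge $q_X=1$. For clauses (2) and (3), cover the face or the square by overlapping closed rational rectangles, possibly degenerate, of diameter at most $\frac13$ and as small as required. On each piece either $p_X\geq\frac13$ throughout or $p_X\leq\frac23$ throughout.

Suppose that $r\to0$ along a sequence in a piece of the first kind. Then $x<0$ is impossible, so $x\geq0$, and hence $x>0$. Thus the sequence converges to $(1,1)$. For a piece of the second kind we get $x<0$ in the same way, and the sequence converges to $(0,1)$. So the covers are separating under (F), and the game has an equilibrium.

At the equilibrium, $p_X>0$ or $p_X<1$. The first gives $x\geq0$ and hence $x>0$. The second gives $x\leq0$ and hence $x<0$.
\end{proof}

Statement (\ref{sign}) is not provable in BISH; see Appendix \ref{app}. Under reading (F), therefore, no proof of Tanaka's theorem can stay within BISH.

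\section{Concluding Remarks}

\begin{enumerate}
\item The hypothesis on the game is still needed in the presence of $\MPv$. An equilibrium of the game in Table \ref{game} for arbitrary $x$ would yield $x\geq0$ or $x\leq0$, which is LLPO.
\item Under reading (F) the theorem follows from $\MPv$ and implies (\ref{sign}), a relative of the $\Delta^0_1$ forms of excluded middle studied in \cite{fin}. We have not determined its exact strength between these two principles.
\end{enumerate}

\appendix
\section{Unprovability of the sign principle}\label{app}

We use the topological model over the Cantor middle-third set $K$, and reason about it classically. It is a model of intuitionistic higher-order logic with dependent choice (for the latter see \cite[Example 4.9 and Proposition 4.10]{bm}), and so of BISH. Every continuous function $x:K\to\mathbb{R}$ is a real number of the model. Truth values are open subsets of $K$. The value of $x>0$ is $\{\xi:x(\xi)>0\}$, and that of $x\geq0$ is the interior of $\{\xi:x(\xi)\geq0\}$; see \cite{fh}.

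Take $x(\xi)=\xi-\frac14$. The point $\frac14$ has ternary expansion $0.0202\ldots$, so it belongs to $K$ and is a limit of points of $K$ from both sides. Hence $x\geq0$ and $x>0$ have the same truth value, as do $x\leq0$ and $x<0$. The premise of (\ref{sign}) thus has value $K$, while its conclusion has value $K\setminus\{\frac14\}$. So (\ref{sign}) is not valid in the model.

\end{document}
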